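# Optimal Trade-offs between Following the Leader and Minimax Regret in Finite-Dimensional Online Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online learners that compete, on every sequence, with both the regret of follow-the-leader and the minimax regret. Banerjee, Bhatt and Yu (COLT '24) reduced this task to ski rental. They obtained a factor of $e/(e-1)\approx1.582$ for general problems and left the optimal factor open. We determine the optimal trade-off between the two guarantees over all finite-dimensional problems with regret of order $\sqrt n$. This class contains every non-trivial problem with finitely many actions. Ski rental is suboptimal for each problem in the class: a factor of about $1.4618$ always suffices, and no problem is harder than two experts. We give efficient versions for expert advice and online convex optimization. Finally, we show that the optimal factor for $K$ experts is $1+\Theta(1/\sqrt{\log K})$.

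## 1 Introduction

The simplest way to learn from a stream of data is to play the action that has done best so far. This rule, *follow-the-leader* (FTL), often has constant regret on benign data, but an adversary can drive its regret up linearly. Minimax algorithms have the opposite profile. They are safe on every sequence, and they may pay their full worst-case regret even when the data are easy.

Banerjee, Bhatt and Yu [BBY24] call an algorithm *instance-optimal* if its regret on each sequence is within a constant factor of the smaller of FTL's regret and a worst-case bound. Their algorithm SMART treats FTL as renting skis and the worst-case algorithm as buying them. It attains the factor $e/(e-1)$ in any online learning problem. They prove a lower bound of $1.43$ for binary prediction, and they suggest that switching more than once could improve on ski rental.

We approach this question through the work of Wei and Zhang [WZ20] on ski rental with predictions. They observe that two competing guarantees are both linear constraints on the distribution of the purchase day, and that an optimal distribution makes an initial run of these constraints tight. We apply this idea to a different random variable: the *horizon* for which the learner runs its worst-case algorithm. We obtain the following results.

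1. For every finite-dimensional problem with regret of order $\sqrt n$, we attain an explicit trade-off curve that does not depend on the actions, the losses or the dimension. No better curve holds for the whole class.
2. For $K$ experts, we find the rate at which the optimal factor tends to $1$.

The reduction to ski rental overlooks that protection for a short horizon is cheap and can be prolonged by paying the difference in price. Our main structural result is that the minimax value of every finite-dimensional problem can be prolonged in this way.

### 1.1 Our results

Write $\mathrm{Reg}$ for the learner's regret after $n$ rounds, $F_n$ for the regret of FTL on the same sequence, and $V_n$ for the minimax regret. We seek guarantees of the form $\mathrm{Reg}\le\min\{\gamma F_n,\beta V_n\}$. Up to an additive constant, ski rental gives the curve
$$\beta=\gamma\ln\frac{\gamma}{\gamma-1},\tag{1}$$
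which is the curve of [KPS18, WZ20].

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Our curve is parametrized by $\theta>0$:
$$\gamma_\theta=1+\frac{\varphi(\theta)}{\theta\,\Phi(\theta)},\qquad \beta_\theta=\sqrt{\pi/2}\;\theta\,\gamma_\theta .$$
The two values coincide at $\theta=\sqrt{2/\pi}$, where they equal $1.4618\ldots$ When $\gamma=1+\varepsilon$ and $\varepsilon\to0$, our $\beta$ grows like $\sqrt{\pi\ln(1/\varepsilon)}$, while (1) grows like $\ln(1/\varepsilon)$.

| $\theta$ | $\gamma_\theta$ | $\beta_\theta$ | $\beta$ from (1) |
|---|---|---|---|
| $1/2$ | 2.02 | 1.26 | 1.38 |
| $\sqrt{2/\pi}$ | 1.46 | 1.46 | 1.68 |
| $2$ | 1.03 | 2.58 | 3.72 |

**General problems.** Call a problem *finite-dimensional* if its loss functions span a finite-dimensional vector space. Examples are problems with finitely many actions, problems with finitely many outcomes, and linear optimization in $\mathbb R^d$.

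**Theorem 1.1 (General upper bound).** *Fix $\theta>0$ and a finite-dimensional problem for which $V_n$ is not $o(\sqrt n)$. There is an algorithm such that, uniformly over all loss sequences,*
$$\mathrm{Reg}\le(1+o(1))\min\{\gamma_\theta F_n,\ \beta_\theta V_n\}.$$
*With finitely many actions, the condition on $V_n$ holds unless one action minimizes every loss function.*

There is no additive error, so the bound remains informative when $F_n$ is constant. The algorithm uses the minimax value function, which may be expensive to compute. Against the usual explicit regret bounds, it only has to tune a learning rate.

**Theorem 1.2 (Efficient algorithms).** *For each $\theta>0$, one can guarantee $\mathrm{Reg}\le(1+O(n^{-1/6}))\min\{\gamma_\theta F_n,\beta_\theta g\}$ in the following settings.*

1. *There are $K\ge2$ experts and $g=\sqrt{(n/2)\ln K}$. The hidden constant does not depend on $K$.*
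2. *The action set is convex, the losses are convex and $\sigma$-Lipschitz in some norm, and $g=\sigma\sqrt{2Dn}$. Here $[0,D]$ is the range of a continuous regularizer that is $1$-strongly concave in that norm.*

*In each round the algorithm plays either FTL or a regularized leader whose learning rate solves a one-dimensional convex problem.*

The curve in Theorem 1.1 cannot be improved at any point.

**Theorem 1.3 (Lower bound).** *Let $\theta>0$ and $\beta<\beta_\theta$. In binary prediction, with FTL breaking ties uniformly, every algorithm has a sequence on which*
$$\mathrm{Reg}\ge\min\{\gamma_\theta F_n,\ \beta V_n\}+\Omega(\sqrt n).$$

**Many experts.** Individual problems can be much easier than the worst one. Let $\Gamma_{K,n}$ be the infimum of the $\gamma$ for which $\mathrm{Reg}\le\gamma\min\{F_n,V_n\}$ can be guaranteed with $K$ experts.

**Theorem 1.4 (Tight rate for many experts).** *As $K\to\infty$,*
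$$1+\frac{1/(2\sqrt\pi)-o(1)}{\sqrt{\ln K}}\ \le\ \liminf_{n\to\infty}\Gamma_{K,n}\ \le\ \limsup_{n\to\infty}\Gamma_{K,n}\ \le\ 1+\frac{4+o(1)}{\sqrt{\ln K}}.$$

### 1.2 Related work

The closest work is [BBY24], whose factor $e/(e-1)$ is the best published one that we know of. Earlier, the FlipFlop algorithm [dREGK14] obtained a larger constant for experts by alternating between FTL and Hedge. Both papers also treat small-loss benchmarks, which we do not consider. Cover [Cov66] found the minimax algorithm for binary prediction.

Another line of work combines two algorithms with very small additive regret to one of them [EKMW08, KP11, SNL14]. The mixing rule in Section 3 is of this kind. What we add is a way to charge its cost to $F_n$.

Several of our tools come from elsewhere. Admissible potentials are the relaxations of [RSS12]. Luo and Schapire [LS14] use a random fictitious horizon to cope with an unknown true horizon. Buying protection of limited duration recalls the parking permit problem [Mey05]. Our analysis of the minimax value uses Krylov's method of mollifying supersolutions [Kry97]; see [DK20] for the scaling limit of the experts problem. The dichotomy between trivial and $\Omega(\sqrt n)$ regret for finite games appears in [ABPS13].

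### 1.3 Preliminaries and notations

A problem consists of a compact action set $\mathcal A$ and a class $\mathcal L$ of continuous losses $\ell:\mathcal A\to[0,1]$. The horizon $n$ is known. In round $t$ the learner picks $a_t$ and then sees $\ell_t\in\mathcal L$. As in [BBY24], the learner may play a distribution over actions and is charged its expected loss. A randomized algorithm is identified with its average.

With $L_t=\ell_1+\dots+\ell_t$, the regret is $\mathrm{Reg}=\sum_t\ell_t(a_t)-\min L_n$. The problem of $K$ experts has $\mathcal L=[0,1]^K$. Binary prediction has two experts and the losses $(0,1)$ and $(1,0)$.

FTL plays a minimizer $a^*_{t-1}$ of $L_{t-1}$, or a mixture of minimizers. Its regret $F_t$ on the first $t$ rounds satisfies
$$F_t-F_{t-1}=L_t(a^*_{t-1})-\min L_t\in[0,1].$$

We write $x_+=\max\{x,0\}$ and $Q=1-\Phi$. The letter $C$ denotes constants that depend only on $\theta$, except in Appendix A.

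## 2 General Online Learning

We first recall the ski-rental solution. SMART follows the leader until $F_t$ passes a random threshold, and then switches to an algorithm with regret at most $g$. Let $p(x)$ be the probability that the threshold exceeds $x$. At level $x$, each unit of FTL regret costs $p(x)$ in rent and $-gp'(x)$ in purchases. Making the constraints tight, as in [WZ20], means solving
$$p(x)-g\,p'(x)=\gamma,\qquad p(0)=1.\tag{2}$$
The solution vanishes at $x=g\ln\frac\gamma{\gamma-1}$, which gives (1).

Suppose instead that protection for $h$ rounds costs $G\sqrt h$ and can be extended. Fix $\theta$, write $\gamma=\gamma_\theta$, and set
$$\kappa=\sqrt{\pi/2}\;\theta G.$$
We want full protection once $F_t$ reaches $c=\kappa\sqrt n$. Note that $\gamma c=\beta_\theta G\sqrt n$. When $s$ rounds remain and $u=(c-F_t)_+/\kappa$, we will hold protection for
$$H(s,u)=\lceil(s-\Lambda u^2)_+\rceil$$
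rounds, where $\Lambda\ge1$ is drawn once at the start. Each pair $(s,u)$ imposes a linear constraint on the law of $\Lambda$.

### 2.1 Making the Constraints Tight

Let $Z\sim N(0,1)$. Independently, let $W$ be an $N(\theta,1)$ variable conditioned to be positive. We take
$$\Lambda=1+W^2/Z^2 .$$
For $s,u\ge0$, define
$$P(s,u)=\Pr[\Lambda u^2\ge s],\qquad M(s,u)=\mathbb E\sqrt{(s-\Lambda u^2)_+}.$$
Thus $P$ is the probability of being unprotected, and $GM$ is the expected price of the protection held, before rounding. The next lemma is the analogue of (2).

**Lemma 2.1 (Tight constraints).** *For $s\ge0$ and $0\le u'\le u$,*
$$\kappa\int_{u'}^uP(s,v)\,dv+G\big(M(s,u')-M(s,u)\big)\le\gamma\kappa(u-u'),$$
*with equality if $u\le\sqrt s$.*

*Proof.* The function $M$ is continuous. For $u\ge\sqrt s$ we have $M=0$ and $P=1\le\gamma$. It therefore suffices to show that $-G\,\partial_uM=\kappa(\gamma-P)$ for $0<u<\sqrt s$.

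Put $r=\sqrt{s-u^2}$ and $k=u/r$. A standard Brownian motion first hits $a>0$ at a time distributed as $a^2/Z^2$. The strong Markov property at that time gives
$$\mathbb E(rZ-a)_+=\frac1{\sqrt{2\pi}}\,\mathbb E\sqrt{(r^2-a^2/Z^2)_+}.$$
Hence $M(s,u)=\sqrt{2\pi}\,\mathbb E(rZ-uW)_+$. The derivatives of $\mathbb E(rZ-a)_+$ in $r$ and $a$ are $\varphi(a/r)$ and $-Q(a/r)$, and $dr/du=-k$. So
$$-\partial_uM=\sqrt{2\pi}\;\mathbb E\big[k\varphi(kW)+WQ(kW)\big].$$
Integration by parts against the density $\varphi(w-\theta)/\Phi(\theta)$ on $(0,\infty)$ gives
$$\mathbb E\big[(W-\theta)Q(kW)\big]=\frac{\varphi(\theta)}{2\Phi(\theta)}-\mathbb E\big[k\varphi(kW)\big].$$
Combining the last two displays,
$$-\partial_uM=\sqrt{\pi/2}\;\theta\,\big(2\,\mathbb EQ(kW)+\gamma-1\big).$$
Finally, $2\,\mathbb EQ(kW)=\Pr[|Z|>kW]=\Pr[\Lambda u^2<s]=1-P(s,u)$. ∎

To control rounding errors, we need the law of $\Lambda$ to be spread out.

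**Lemma 2.2.** *For $s,y\ge0$, $u>0$ and $0\le u'\le u$,*
$$0\le P(s,u)-P(s,u')\le C\sqrt{\frac{u-u'}{u}},\qquad \Pr[0<s-\Lambda u^2\le y]\le\frac{C\sqrt y}{u}.$$

*Proof.* We have $\Lambda^{-1/2}=\sin\alpha$, where $\alpha$ is the polar angle of $(W,|Z|)$. At radius $r$, the density of this vector is at most $Ce^{-(r-\theta)^2/2}$, so $\alpha$ has a bounded density. Since $\arcsin$ is $\frac12$-Hölder, $\Lambda^{-1/2}$ falls in any interval of length $x$ with probability at most $C\sqrt x$.

The first claim is trivial for $s=0$. For $s>0$, the difference is the probability that $\Lambda^{-1/2}$ lies in $(u'/\sqrt s,\,u/\sqrt s]\cap[0,1]$. This interval has length at most $1-u'/u$.

In the second claim, $\Lambda$ is confined to an interval of length $y/u^2$, and the map $x\mapsto x^{-1/2}$ is Lipschitz on $[1,\infty)$. ∎

### 2.2 The Algorithm

We now define extendable protection precisely.

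**Definition 2.3.** A *$(G,\delta)$-ladder* is a sequence $\Psi_0,\dots,\Psi_n$ of functions of the cumulative loss such that, for every finite sum $L$ of losses:

- **(L1)** $\Psi_0(L)=-\min L$.
- **(L2)** For each $h\ge1$, some mixed action $a$ satisfies $\ell(a)+\Psi_{h-1}(L+\ell)\le\Psi_h(L)$ for all $\ell\in\mathcal L$.
- **(L3)** $\Psi_{h'}(L)-\Psi_h(L)\le G(\sqrt{h'}-\sqrt h)+\delta$ for $0\le h\le h'\le n$.

Every extension may lose $\delta$, so we extend in batches of size $\Delta$.

> **Extend-Horizon**$(\theta,\Delta)$:
> Draw $\Lambda$ and set $f=0$. In each round $t=1,\dots,n$:
>
> 1. Let $u=(c-f)/\kappa$ and $h=H(n-t+1,u)$.
> 2. If $h=0$, play FTL. Otherwise, play the action given by (L2) for $h$ and $L_{t-1}$.
> 3. Observe $\ell_t$. If $f<c$ and $F_t\ge\min\{f+\Delta,c\}$, update $f$ to $\min\{F_t,c\}$.

**Lemma 2.4.** *Given a $(G,\delta)$-ladder, suppose that $\eta=(1+G+\delta)/c$ is at most $1$, and let $\Delta=c\eta^{2/3}$. Then Extend-Horizon satisfies*
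$$\mathrm{Reg}\le(1+C\eta^{1/3})\min\{\gamma_\theta F_n,\ \beta_\theta G\sqrt n\}.$$

*Proof.* Note that $1\le\Delta\le c$. Fix the loss sequence. The values of $f$ and the times of its updates do not depend on $\Lambda$. With $u$ at its current value, consider
$$\Pi=\sum_{i\le t}\ell_i(a_i)+\Psi_{H(n-t,u)}(L_t).$$
Initially $u=\sqrt n$ and $H=0$, so $\Pi=0$. After round $n$ we again have $H=0$, so $\Pi$ equals the regret. There are three kinds of change.

- A round with $h\ge1$ lowers $H$ by one. By (L2), it does not increase $\Pi$.
- A round with $h=0$ increases $\Pi$ by $F_t-F_{t-1}$, by (L1).
- An update from $u$ to $u'$ with $s$ rounds left increases $\mathbb E\Pi$ by at most $G(M(s,u')-M(s,u))+G+\delta$. This uses (L3) and $0\le\sqrt{\lceil x\rceil}-\sqrt x\le1$.

The updates divide the rounds into epochs. Consider an epoch that ends with an update from $f$ to $f'$ when $s$ rounds are left. Then $f'-f=\kappa(u-u')\le2\Delta$. During the epoch $F$ grows by $f'-f$, plus an overshoot of at most $1$ if $f'=c$.

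Since $P$ is non-increasing in its first argument, each round of the epoch has $h=0$ with probability at most $P(s,u)$. Apart from the overshoot, the epoch therefore increases $\mathbb E\Pi$ by at most
$$
\begin{aligned}
&(f'-f)P(s,u)+G\big(M(s,u')-M(s,u)\big)+G+\delta\\
&\qquad\le(f'-f)\big(\gamma+P(s,u)-P(s,u')\big)+G+\delta\\
&\qquad\le\gamma(f'-f)+C\sqrt\Delta\int_f^{f'}\frac{dx}{\sqrt{c-x}}+G+\delta .
\end{aligned}
$$
The first step uses Lemma 2.1 and $P(s,v)\ge P(s,u')$ for $v\ge u'$. The second uses Lemma 2.2 and $(u-u')/u\le2\Delta/(c-f)$.

The rounds after the last update contribute nothing if $f=c$, and at most $F_n-f$ otherwise.

Let $m=\min\{F_n,c\}$. Every update, except possibly one that reaches $c$, raises $f$ by at least $\Delta$. If any update occurs then $m\ge\Delta$, so there are at most $2m/\Delta$ updates. The integrals sum to at most $2(\sqrt c-\sqrt{c-m})\le2m/\sqrt c$. An overshoot occurs only if $m=c$. Therefore
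$$\mathrm{Reg}\le m\Big(\gamma+C\sqrt{\Delta/c}+\frac{2(G+\delta)}\Delta+\frac1c\Big)\le m\,(\gamma+C\eta^{1/3}).$$
Since $\gamma m=\min\{\gamma_\theta F_n,\beta_\theta G\sqrt n\}$, the lemma follows. ∎

### 2.3 Constructing Ladders

**Regularized leaders.** Let $\rho:\mathcal A\to[0,D]$ be continuous with maximum $D>0$. For a temperature $b\ge0$, put
$$\psi_L(b)=\max_{a}\,\big(b\rho(a)-L(a)\big).$$
Suppose that for some $\nu>0$ and all $L$ and $b>0$, a maximizer $a$ satisfies
$$\ell(a)+\psi_{L+\ell}(b)\le\psi_L(b)+\nu/b\qquad\text{for all }\ell\in\mathcal L.\tag{3}$$

**Lemma 2.5.** *Under (3), the functions $\Psi_h(L)=\inf_{b>0}\big(\psi_L(b)+\nu h/b\big)$ form a $(2\sqrt{\nu D},0)$-ladder.*

*Proof.* The function $\psi_L$ is convex, non-decreasing and $D$-Lipschitz, and it tends to infinity. Thus (L1) holds, and the infimum is attained for $h\ge1$. Applying (3) at the optimal $b$ gives (L2).

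For (L3), let $x=\sqrt{h'}-\sqrt h>0$ and $y=x\sqrt{\nu/D}$. For every $b>0$, the Cauchy–Schwarz inequality gives $h'/(b+y)\le h/b+x^2/y$. Hence
$$\Psi_{h'}(L)\le\psi_L(b+y)+\frac{\nu h'}{b+y}\le\psi_L(b)+\frac{\nu h}b+Dy+\frac{\nu x^2}y .$$
The last two terms sum to $2\sqrt{\nu D}\,x$. Now take the infimum over $b$. ∎

*Proof of Theorem 1.2.* For experts, let $\rho$ be the entropy on the simplex. Then $D=\ln K$ and $\psi_L(b)=b\ln\sum_ie^{-L(i)/b}$. The maximizer is the Hedge distribution, and Hoeffding's lemma gives (3) with $\nu=1/8$.

For convex losses, $b\rho-L$ is $b$-strongly concave. So the left side of (3) exceeds $\psi_L(b)$ by at most $\max_{x\ge0}(\sigma x-bx^2/2)=\sigma^2/(2b)$, and we may take $\nu=\sigma^2/2$.

In both cases, Lemma 2.5 gives a ladder with $G\sqrt n=g$. Lemma 2.4 then applies with $\eta=O(n^{-1/2})$. For experts this bound is uniform in $K$, because $G\ge\sqrt{(\ln2)/2}$. ∎

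**The minimax value.** To compete with $V_n$ itself, we need a ladder with the optimal constant $G$. This constant is unknown for most problems. The next lemma shows that the value function of the game always supplies such a ladder.

**Lemma 2.6 (Minimax ladder).** *In every finite-dimensional problem, the limit $G=\lim_{n}V_n/\sqrt n$ exists, and the minimax value functions form a $(G,\delta_n)$-ladder with $\delta_n=o(\sqrt n)$.*

The proof is in Appendix A. Its main step is that a potential for a short game, stretched by $\lambda$ in space and $\lambda^2$ in time, is nearly admissible for the longer game. Convexity then bounds the price of an extension at every state in terms of the value at the origin.

*Proof of Theorem 1.1.* By Lemma 2.6 and the hypothesis, $V_n=(1+o(1))G\sqrt n$ with $G>0$. Lemma 2.4 applies with $\eta=o(1)$.

For the last assertion, suppose that each of finitely many actions fails to minimize some loss, and select one such loss per action. Call two actions equivalent if they agree on all selected losses. Consider the distributions with full support on the selected losses.

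Suppose each of these distributions had a single optimal class of actions. That class would be locally constant, and hence constant. By continuity it would be optimal for every selected loss, a contradiction. So some distribution has two inequivalent optimal actions. Under independent draws from it, no learner beats either action in expectation. By the central limit theorem, the better of the two in hindsight gains $\Omega(\sqrt n)$. ∎

### 2.4 Lower Bounds

The equality case of Lemma 2.1 also identifies the optimal adversary.

*Proof sketch of Theorem 1.3.* The adversary flips fair coins while the constraints are tight, that is, while $u<\sqrt s$. It then truncates the game by repeating the leading bit. Against fair coins, every learner has the same expected loss as FTL. The equality in Lemma 2.1 makes the accounting of Section 2.2 an approximate martingale, and optional stopping gives the bound. The full proof is in Appendix B.

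Our improvement relies on the losses being chosen freely from a fixed class. Under a promise about the sequence, the curve (1) can become necessary.

**Proposition 2.7.** *Consider binary prediction with uniform tie-breaking, modified so that all losses are zero once either bit leads by $m$. If $\mathrm{Reg}\le\min\{\gamma F_n,\beta V_n\}$ is attainable for all $m$ and $n$, then $\gamma>1$ and $\beta\ge\gamma\ln\frac\gamma{\gamma-1}$.*

*Proof.* Always predicting $1/2$ shows that $V_n\le m/2$. Against fair coins, $\mathbb E\,\mathrm{Reg}=\mathbb EF_n$. As $n\to\infty$, $2F_n$ increases to the number of ties before the lead reaches $m$, which is geometric with mean $m$.

Divide by $m/2$ and let $m\to\infty$. For a standard exponential variable $X$, we obtain $1\le\mathbb E\min\{\gamma X,\beta\}=\gamma(1-e^{-\beta/\gamma})$. This rearranges to the claim. ∎

## 3 Prediction with Many Experts

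With $K$ experts, the minimax regret has order $\sqrt{n\ln K}$. Hedging between two algorithms costs only order $\sqrt n$. We show that the ratio of these two scales determines $\Gamma_{K,n}-1$.

Let $g=\sqrt{(n/2)\ln K}$ and $G_K=\lim_nV_n/\sqrt n$. Let $N_K$ be the maximum of $K$ independent standard normal variables. We use the standard extreme-value fact that $\mathbb E|N_K-\sqrt{2\ln K}|\to0$.

Hedge gives $V_n\le g$. Independent fair losses and the central limit theorem give $G_K\ge\mathbb EN_K/2$. Thus, as $K\to\infty$,
$$G_K=\sqrt{(\ln K)/2}-o(1),\qquad\mathbb E|N_K/2-G_K|=o(1).\tag{4}$$

### 3.1 Lower Bound

**Lemma 3.1.** *As $K\to\infty$, $\liminf_n\Gamma_{K,n}\ge1+(1-o(1))/(2\sqrt{\pi\ln K})$.*

*Proof.* Give all experts independent fair losses in $\{0,1\}$. Every learner has $\mathbb E\,\mathrm{Reg}=\mathbb EF_n$. A guarantee with factor $\gamma$ therefore implies
$$\mathbb E(F_n-V_n)_+\le(\gamma-1)\,\mathbb E\min\{F_n,V_n\}\le(\gamma-1)g.\tag{5}$$

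Write $F_n-V_n=Y+Y'$, where $Y$ is the total loss of FTL minus $n/2$, and $Y'=n/2-\min L_n-V_n$.

If FTL always picks a single leader, $Y$ is a centered $\mathrm{Binomial}(n,1/2)$ variable. Any other tie-breaking rule changes $Y$ by a martingale whose variance is at most the expected number of ties, which is $O(K^2\sqrt n)$. Hence $\mathbb EY_+/\sqrt n\to1/(2\sqrt{2\pi})$.

By the central limit theorem, $\mathbb E|Y'|/\sqrt n\to\mathbb E|N_K/2-G_K|$, which is $o(1)$ by (4). Substituting $\mathbb E(Y+Y')_+\ge\mathbb EY_+-\mathbb E|Y'|$ into (5) proves the lemma. ∎

### 3.2 Upper Bound

Run Hedge at the fixed temperature $b=\sqrt{n/(8\ln K)}$. Then $b\ln K=g/2$ and $1/(8b)=g/(2n)$. Define
$$X_t=F_t+\min L_t+\psi_{L_t}(b)-\frac g2-\frac{tg}{2n}.$$
We will see that $X_t$ is a lower bound on Hedge's advantage over FTL. It can be positive late in the game only if FTL has large regret, and that regret pays for the mixing.

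> **Charged-Mixing**:
> In round $t$, put weight $w_t=\min\{1,(X_{t-1})_+/\sqrt{2n}\}$ on Hedge and the remaining weight on FTL.

**Lemma 3.2.** *For $K\ge2$ and $n\ge\ln K$, Charged-Mixing satisfies*
$$\mathrm{Reg}\le\Big(1+\frac4{\sqrt{\ln K}}\Big)\min\{F_n,g\}.$$

*Proof.* We have $X_0=0$. Since $0\le\min L+\psi_L(b)\le g/2$,
$$X_t\le F_t-\frac{tg}{2n},\qquad X_n\ge F_n-g.\tag{6}$$
The increment of $X$ in round $t$ is
$$x_t=\ell_t(a^*_{t-1})+\psi_{L_t}(b)-\psi_{L_{t-1}}(b)-\frac g{2n}.$$
By (3), $x_t$ is at most FTL's loss minus Hedge's loss in that round. Thus $\mathrm{Reg}\le F_n-\sum_tw_tx_t$. The increment of $\psi$ lies in $[-1,0]$, so $|x_t|\le1+g/(2n)\le\sqrt2$.

Let $J(x)=\int_0^x\min\{1,y_+/\sqrt{2n}\}\,dy$, so that $w_t=J'(X_{t-1})$. Put $e_t=J(X_t)-J(X_{t-1})-w_tx_t$. Then
$$\mathrm{Reg}\le F_n-J(X_n)+\sum_te_t,\qquad e_t\le\frac{x_t^2}{2\sqrt{2n}}\le\frac1{\sqrt{2n}}.$$
Since $J(x)\ge x-\sqrt{n/2}$, the second part of (6) gives
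$$\mathrm{Reg}\le g+\sqrt{2n}=\big(1+2/\sqrt{\ln K}\big)g.$$

For the comparison with FTL, let $t^*$ be the last time at which $X_t>0$, or $0$ if there is none. We have $e_t=0$ unless $X_{t-1}>0$ or $X_t>0$, so at most $2t^*$ of the $e_t$ are non-zero. The first part of (6) gives $t^*\le2nF_n/g$. Since $J\ge0$,
$$\mathrm{Reg}\le F_n+\frac{4nF_n}{g\sqrt{2n}}=\big(1+4/\sqrt{\ln K}\big)F_n.\qquad∎$$

By (4), $\lim_ng/V_n=1+o(1/\sqrt{\ln K})$. Lemmas 3.1 and 3.2 therefore prove Theorem 1.4.

## 4 Conclusion

We have determined the best trade-off between FTL's regret and the minimax regret that holds across all finite-dimensional problems with regret of order $\sqrt n$. As in ski rental, the optimal algorithm makes a family of linear constraints tight. The gain over ski rental comes from extending a short horizon gradually.

Our results do not determine the exact factor for a fixed $K\ge3$, or the leading constant in Theorem 1.4. It is also open whether Theorem 1.1 extends to infinite-dimensional problems, or to problems with regret $o(\sqrt n)$.

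## A Proof of Lemma 2.6

In this appendix, constants depend only on the problem.

**The value function.** Choose a basis $\ell^1,\dots,\ell^d\in\mathcal L$ for the span of $\mathcal L$. Represent a mixed action $a$ by the vector $(\ell^i(a))_i$, and a loss by its coordinates in this basis. The mixed actions then form a compact convex set $\mathcal A\subset\mathbb R^d$. The class $\mathcal L\subset\mathbb R^d$ is bounded, and $\ell(a)=\langle a,\ell\rangle$. Let $\mathcal C$ be the convex cone generated by $\mathcal L$. It contains every cumulative loss.

For $x\in\mathbb R^d$, define $\Psi_0(x)=-\min_a\langle a,x\rangle$ and $\Psi_{h+1}=T\Psi_h$, where
$$T\Psi(x)=\min_a\sup_\ell\big[\langle a,\ell\rangle+\Psi(x+\ell)\big]=\sup_q\big[B(q)+\mathbb E_q\Psi(x+\ell)\big].\tag{7}$$
Here $q$ ranges over finitely supported distributions on $\mathcal L$, and $B(q)=\min_a\langle a,\mathbb E_q\ell\rangle$. The second equality is the minimax theorem. By backward induction, $V_h=\Psi_h(0)$. Conditions (L1) and (L2) hold by definition.

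The operator $T$ preserves order and convexity, and it commutes with translations and with adding constants. Since $\Psi_0$ is sublinear, each $\Psi_h$ is convex and satisfies
$$\Psi_h(x+y)\le\Psi_h(x)+\Psi_0(y).\tag{8}$$
In particular, the $\Psi_h$ are uniformly Lipschitz.

**Lemma A.1.** *For $x\in\mathcal C$ and $h,j\ge0$, we have $0\le\Psi_{h+j}(x)-\Psi_h(x)\le C\sqrt j$.*

*Proof.* By (8), $\Psi_j\le\Psi_0+V_j$. Online gradient descent has regret $O(\sqrt j)$ on a bounded convex set with bounded linear losses [Zin03], so $V_j\le C\sqrt j$. Applying $T^h$ gives the upper bound.

For the lower bound, write $x=t\,\mathbb E_q\ell$ with $t\ge0$. By (7), Jensen's inequality and the homogeneity of $\Psi_0$,
$$\Psi_1(x)\ge B(q)+\Psi_0\big((t+1)\mathbb E_q\ell\big)=-tB(q)=\Psi_0(x).$$
Since $\mathcal C+\mathcal L\subset\mathcal C$, the operator $T$ preserves inequalities on $\mathcal C$. So $\Psi_{h+1}\ge\Psi_h$ on $\mathcal C$ for every $h$. ∎

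**Rescaling.** We now compare games of different lengths.

**Lemma A.2.** *For $1\le h\le h'$, $\lambda=\sqrt{h'/h}$ and $x\in\mathcal C$,*
$$\Psi_{h'}(x)\le\lambda\Psi_h(x/\lambda)+C\lambda h^{1/3}.$$

*Proof.* Let $r=h^{1/3}$. Fix a smooth probability density $\chi$ with compact support in $(0,1)\times(0,1)^d$, and define
$$w(\tau,x)=\int\Psi_{\lfloor\tau+r^2v\rfloor}(x+ry)\,\chi(v,y)\,dv\,dy .$$
Let $\tau\ge0$ and $x\in\mathcal C$. By (8) and Lemma A.1, each value being averaged is within $Cr$ of $\Psi_{\lfloor\tau\rfloor}(x)$. Moving derivatives onto $\chi$ and subtracting this constant gives
$$|w(\tau,x)-\Psi_{\lfloor\tau\rfloor}(x)|\le Cr,\qquad\|\partial_\tau^i\nabla^jw(\tau,x)\|\le Cr^{1-2i-j}\quad(1\le i+j\le3).\tag{9}$$

Fix $q$. At a point $(\tau,x)$, put
$$I_1=B(q)+\langle\nabla w,\mathbb E_q\ell\rangle,\qquad I_2=\tfrac12\,\mathbb E_q\big[\ell^\top\nabla^2w\,\ell\big]-\partial_\tau w .$$
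Inequality (8) passes to $w$ by averaging. Thus $\langle\nabla w,\mathbb E_q\ell\rangle\le\Psi_0(\mathbb E_q\ell)=-B(q)$, which says that $I_1\le0$.

Averaging (7) gives $B(q)+\mathbb E_qw(\tau,x+\ell)\le w(\tau+1,x)$. By Taylor's theorem and (9), it follows that $I_1+I_2\le Cr^{-2}$.

Now let $w_j(x)=\lambda w(j/\lambda^2,x/\lambda)$. Expanding at $(j/\lambda^2,x/\lambda)$,
$$B(q)+\mathbb E_qw_j(x+\ell)-w_{j+1}(x)\le I_1+\frac{I_2}\lambda+\frac C{\lambda^2r^2}\le\frac{I_1+I_2}\lambda+\frac C{\lambda^2r^2}\le\frac C{\lambda r^2}.$$
The middle step uses $I_1\le0$ and $\lambda\ge1$. Taking the supremum over $q$ shows that $Tw_j\le w_{j+1}+C/(\lambda r^2)$ on $\mathcal C$.

By (9) and homogeneity, $\Psi_0\le w_0+C\lambda r$ on $\mathcal C$. Induction on $j$ now gives
$$\Psi_j\le w_j+C\lambda r+\frac{Cj}{\lambda r^2}\quad\text{on }\mathcal C.$$
Take $j=h'=\lambda^2h$ and apply (9) once more. The total error is $C\lambda(r+h/r^2)=O(\lambda h^{1/3})$. ∎

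*Proof of Lemma 2.6.* Convexity gives $\lambda\Psi_h(x/\lambda)\le\Psi_h(x)+(\lambda-1)V_h$. So Lemma A.2 implies
$$\Psi_{h'}(x)-\Psi_h(x)\le\big(\sqrt{h'}-\sqrt h\big)\frac{V_h}{\sqrt h}+C\sqrt{h'}\,h^{-1/6}.\tag{10}$$
At $x=0$, this reads $V_{h'}/\sqrt{h'}\le V_h/\sqrt h+Ch^{-1/6}$. Take the limit superior in $h'$ and then the limit inferior in $h$. This shows that $G=\lim_hV_h/\sqrt h$ exists.

Let $h_0=\lceil\sqrt n\rceil$. For $h_0\le h\le h'\le n$, inequality (10) gives (L3) with error at most
$$\sqrt n\,\Big(\sup_{h\ge h_0}\big|V_h/\sqrt h-G\big|+Ch_0^{-1/6}\Big)=o(\sqrt n).$$
For $h<h_0$, first pass from $h$ to $\min\{h',h_0\}$. By Lemma A.1, this adds only $O(n^{1/4})$. ∎

## B Proof of Theorem 1.3

**The adversary.** Let $S_t$ be the number of ones minus the number of zeros after $t$ rounds. With uniform tie-breaking, $F_{t+1}-F_t=\frac12\mathbf 1\{S_t=0\}$.

Let $R(h,x)$ be half the expected number of visits to $0$, at times $0,\dots,h-1$, of a simple random walk started at $x$. Then $R(0,x)=0$. For $h\ge1$ and a uniformly random sign,
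$$R(h,x)=\tfrac12\mathbf 1\{x=0\}+\mathbb E\,R(h-1,x\pm1).$$
Cover's theorem [Cov66] states that $V_h=\frac12\mathbb E|S_h|$ for fair bits, and this equals $R(h,0)$. By Stirling's formula, $R(h,0)=G\sqrt h+O(h^{-1/2})$ with $G=1/\sqrt{2\pi}$. We use the notation of Section 2.1 with this $G$.

Choose $\xi\in(0,1)$ with $\xi\beta_\theta>\beta$, and now set $c=\xi\kappa\sqrt n$. Then $\gamma c\ge\beta V_n$ for large $n$. Put $u_t=(c-F_t)_+/\kappa$, and let $\tau\le n$ be the first time $t$ with $n-t\le u_t^2$. The adversary flips fair coins through round $\tau$ and afterwards repeats a leading bit.

Through round $\tau$, the learner and FTL have the same expected loss. After round $\tau$, the learner's regret cannot decrease, and $F$ grows by at most $1/2$. Therefore
$$\mathbb E\big[\mathrm{Reg}-\min\{\gamma F_n,\beta V_n\}\big]\ge\mathbb E\big[F_\tau-\gamma\min\{F_\tau,c\}\big]-\gamma/2.\tag{11}$$

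**An approximate martingale.** Define $U(s,u,x)=\mathbb E_\Lambda R(H(s,u),x)$. For $s\ge1$ we have $H(s-1,u)=(H(s,u)-1)_+$, so
$$\mathbb E\,U(s-1,u,x\pm1)=U(s,u,x)-\tfrac12\mathbf 1\{x=0\}\big(1-P(s,u)\big).\tag{12}$$
Writing $y=s-\Lambda u^2$, we also have
$$|U(s,u,0)-GM(s,u)|\le C\,\mathbb E\frac{\mathbf 1\{y>0\}}{\sqrt{1+y_+}}\le\frac C{\sqrt{1+u}}.\tag{13}$$
The last step is trivial for $u\le1$. For $u>1$, split at $y=u$ and apply Lemma 2.2.

Let
$$Y_t=U(n-t,u_t,S_t)+F_t-\gamma\min\{F_t,c\}.$$
Fix $t<\tau$, and write $s=n-t$, $u=u_t$ and $u'=u_{t+1}$. The value $u'$ is already determined at time $t$.

If $S_t\ne0$, then (12) shows that the expected increment of $Y$ is zero. The same holds if $u=0$, because $P(s,0)=0$.

In the remaining case, $S_t=0$ and $0<u<\sqrt s$, and $\kappa(u-u')\le1/2$. By (12), the expected increment is
$$U(s,u',0)-U(s,u,0)+\tfrac12P(s,u')-\gamma\kappa(u-u').$$
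By (13) and the equality case of Lemma 2.1, this is at least
$$-\kappa\int_{u'}^u\big(P(s,v)-P(s,u')\big)\,dv-\frac C{\sqrt{1+u}}.$$
By Lemma 2.2, the integral term is also $O(1/\sqrt{1+u})$.

The positive values of $u$ at successive ties lie in $(0,\sqrt n]$ and decrease in steps of $1/(2\kappa)$. So these errors sum to $O(n^{1/4})$ on every path, and $\mathbb EY_\tau\ge Y_0-O(n^{1/4})$.

Since $\Lambda\ge1$, the term $U$ vanishes at time $\tau$. By (13) and scaling, $Y_0=GM(1,\xi)\sqrt n-O(1)$. Moreover $M(1,\xi)>0$, because $\Lambda<\xi^{-2}$ with positive probability. Thus
$$\mathbb E\big[F_\tau-\gamma\min\{F_\tau,c\}\big]=\mathbb EY_\tau=\Omega(\sqrt n).$$
By (11), some sequence satisfies the claimed bound. ∎
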